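# Sharp Wasserstein Rates for Tensor Programs beyond Lipschitz Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agazzi, Mosig García and Trevisan proved that a tensor program of width $n$ with Lipschitz nonlinearities lies within Wasserstein distance $O(n^{-1/2})$ of its infinite-width limit. We determine how far the Lipschitz hypothesis can be weakened. For $\alpha$-Hölder activations and non-degenerate pre-activations, the optimal rate is $n^{-1/(4-2\alpha)}$. An explicit activation attains it at all large widths, and no depth or weight sharing gives a worse exponent. The threshold for the rate $n^{-1/2}$ is one derivative in $L^2$. Without non-degeneracy the optimal Hölder rate is $n^{-\max\{\alpha/2,1/4\}}$, and for measurable nonlinearities it is $n^{-1/4}$.

## 1. Introduction

The first two hidden layers of a perceptron of width $n$, evaluated at the scalar input $x=1$, are
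$$
g^{(1)}=W^{(0)}x,\qquad h^{(1)}=\psi(g^{(1)}),\qquad g=W^{(1)}h^{(1)},\qquad h=\phi(g), \tag{1}
$$
with independent weights $W^{(0)}_i\sim\mathcal N(0,1)$ and $W^{(1)}_{ij}\sim\mathcal N(0,1/n)$. As $n\to\infty$, any fixed set of coordinates of $g$ becomes Gaussian [Nea96, Mat+18].

Agazzi, Mosig García and Trevisan [AMT26] control the joint law of *all* the neurons. They obtain the rate $n^{-1/2}$ for every architecture expressible as a Netsor program with Lipschitz nonlinearities. As they point out, the qualitative theorem of Yang [Yan19] allows much rougher functions. We show that their estimate fails for such functions, and we find the optimal replacements.

### 1.1. Tensor programs

**Inputs and operations.** A Netsor program starts from fixed input vectors and from matrix variables. A MatMul line $\mathsf g=\mathsf W\mathsf v$ multiplies an earlier vector, its *parent*, by a matrix, which may be used many times. A NonLin line applies a function componentwise to earlier vectors of one shape. Vectors are called H-vars, and outputs of MatMul lines are called G-vars. All nonlinearities in this paper are Borel and polynomially bounded.

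**Hidden widths and constants.** Input shapes are fixed and carry no G-vars. Any other shape is *hidden* if some parent has that shape, and is an *output* shape otherwise. We write $N$ for the smallest hidden width. Constants $c,C>0$ may depend on the program and on moment exponents, but never on hidden or output dimensions.

**Program execution.** In the finite-width execution, matrices are independent, and an $n\times m$ matrix has i.i.d. $\mathcal N(0,1/m)$ entries. In the infinite-width execution, marked by bars, the G-vars are centered and jointly Gaussian. Those produced by different matrices are independent, while $\mathsf W\mathsf v$ and $\mathsf W\mathsf v'$ have cross-covariance $\frac1m\mathbb E[\bar v^\top\bar v']\,\mathrm{Id}_n$. If line $j$ defines $h^{(j)}\in\mathbb R^{n_j}$, set
$$
D_p:=\mathcal W_p\Big(\big(h^{(j)}/\sqrt{n_j}\big)_j,\ \big(\bar h^{(j)}/\sqrt{n_j}\big)_j\Big),
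$$
where $\mathcal W_p$ is the Euclidean Wasserstein distance. The main theorem of [AMT26] states that $D_p\le CN^{-1/2}$ for Lipschitz programs.

**Regularity classes.** For $0<\alpha<1$, let $\mathcal C^\alpha$ be the class of $\phi:\mathbb R\to\mathbb R$ such that, for some $A$,
$$
|\phi(x)-\phi(y)|\le A\big(|x-y|^\alpha+|x-y|\big).
$$
Let $\mathcal H^1\subset\mathcal C^{1/2}$ be the class of locally absolutely continuous $\phi$ with $\sup_t\int_t^{t+1}|\phi'|^2\le A$ for some $A$.

A program has *activations in* one of these classes if each non-Lipschitz NonLin line has the form $\phi(\mathsf u)$, with $\phi$ in the class and $\mathsf u$ a linear combination of G-vars. It is *non-degenerate* if these pre-activations $\mathsf u$ are jointly non-degenerate Gaussians at infinite width. No condition is imposed on the Lipschitz lines.

### 1.2. Main results

The upper bounds below hold for $1\le p\le2$. They hold for every $p\ge1$ if the NonLin lines of output shape are Lipschitz. The lower bounds are stated for $D_1$, so they hold for every $p$. In (1) we always assume that $|\psi|$ is not almost everywhere constant.

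**Theorem 1.1 (Hölder activations).** *Let $0<\alpha<1$.*

*(i) There is a compactly supported $\alpha$-Hölder function $\phi$ such that, for every $\psi$, the network (1) satisfies*
$$
D_1\ge c\,n^{-\frac1{4-2\alpha}}\qquad\text{for all large }n.
$$

*(ii) Every non-degenerate program with activations in $\mathcal C^\alpha$ satisfies $D_p\le C\,N^{-\frac1{4-2\alpha}}$.*

The network in (i) is non-degenerate if $\psi=\phi$ or $\psi=\mathrm{ReLU}$, so the two bounds match.

**Theorem 1.2 (Threshold for the square-root rate).**

*(i) If the network (1) satisfies $\liminf_n\sqrt n\,D_1<\infty$, then $\phi$ agrees almost everywhere with a function in $H^1_{\rm loc}(\mathbb R\setminus\{0\})$.*

*(ii) Every non-degenerate program with activations in $\mathcal H^1$ satisfies $D_p\le C\,N^{-1/2}$.*

The origin is excluded in (i) because $g$ is a random dilation of a Gaussian vector, and dilations move no mass across $0$.

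**Theorem 1.3 (General programs).**

*(i) Every program with activations in $\mathcal C^\alpha$ satisfies $D_p\le C\,N^{-\max\{\alpha/2,1/4\}}$. This order is attained by a network (1) evaluated on finitely many collinear inputs.*

*(ii) Every program satisfies $D_p\le C\,N^{-1/4}$. This order is attained by (1) whenever $\phi$ has a jump at a nonzero point.*

**Scope and comparison with existing limits.** Non-degeneracy plays no role for Lipschitz Netsor programs [AMT26]. For Hölder activations it changes the exponent, since $1/(4-2\alpha)>\max\{\alpha/2,1/4\}$.

The slow rates concern the joint law of whole layers. Empirical kernels over hidden widths converge at rate $N^{-1/2}$ for all our programs, by Lemma 3.5. Thus the two estimates that are proved together in [AMT26] separate for rough activations. We do not treat transposed matrices or scalar variables, and we do not track how constants depend on the program.

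**Structure of the proof.** The variance of the layer $g$ fluctuates at order $n^{-1/2}$. Any coupling with $\bar g$ must therefore carry about $\sqrt n$ neurons across each nonzero level. For the lower bounds we make these crossings expensive on the graph of $\phi$.

For the upper bounds we show that, after a truncation, the relative entropy of the two executions is $O(1/N)$ per neuron. We then need a transport–entropy inequality on the graph of $\phi$. Moving every neuron slightly gives the exponent $\alpha/2$, and resampling a few neurons gives $1/4$. The optimal exponent comes from relaying mass along sparse chains that skip most oscillations of $\phi$.

**Related works.** The closest results are [AMT26] and its sequel by Mosig García [Mos26], whose Remark 4.3 shows that the rate $n^{-1/2}$ cannot be improved in general. Reeves [Ree25] proves coupling bounds and Wasserstein lower bounds for iterations with a reused Gaussian matrix. These works assume Lipschitz nonlinearities. Rates for the outputs of fully connected networks are given in [BT24, Tre23, Fav+25, CP25], and [CP25] proceeds through relative entropy. For transport inequalities inherited by Hölder-type images of Gaussian measures, see [GJ23].

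Several tools are borrowed. The conditioning argument of Section 3.3 follows [Yan19, AMT26], and the use of Gaussian smoothing and null sets for measurable functions is Yang's. Tensorization of transport inequalities is due to Marton and Talagrand [Mar96, Tal96]. The use of a Gibbs sampler for dependent coordinates goes back to [Mar04]. Our relay argument is in the spirit of canonical paths [DS91].

**Structure of this work.** Section 2 presents the examples, Section 3 contains the technical lemmas, and Section 4 proves the theorems.

## 2. Examples

Write $\hat\phi(x)=(x,\phi(x))$ and $d_\phi(x,y)=\|\hat\phi(x)-\hat\phi(y)\|$. The examples rest on the following lemma about (1), which is proved in Section 3.1.

**Lemma 2.1 (Barriers).** *Fix $\psi$ and a compact interval $J\subset(0,\infty)$. There are $\eta,c,n_0>0$ with the following property for $n\ge n_0$. Consider finitely many closed intervals $Q\subset J$ of length at most $\eta n^{-1/2}$, called barriers, with weights $w_Q\ge0$. If a Borel map $\Phi:\mathbb R\to\mathbb R^d$ satisfies*
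$$
\|\Phi(x)-\Phi(y)\|^2\ge\sum_{Q\subset[x,y]}w_Q\qquad\text{for all }x<y, \tag{2}
$$
*then, with $\Phi$ applied to each coordinate,*
$$
\mathcal W_1\big(\Phi(g)/\sqrt n,\ \Phi(\bar g)/\sqrt n\big)\ge c\,n^{-1/4}\Big(\sum_Qw_Q\Big)^{1/2}.
$$

If the components of $\Phi(g)$ are H-vars of a program, the left side is at most $D_1$.

### 2.1. Jumps and collinear inputs

**Quantized activations.** Suppose that $\phi$ has distinct one-sided limits at $x_0\neq0$. By symmetry we may take $x_0>0$. Then $d_\phi(x,y)\ge c$ whenever $x<x_0<y$. A single barrier centered at $x_0$ gives $D_1\ge cn^{-1/4}$.

**A network on collinear inputs.** Let $\alpha'=\max\{\alpha,1/2\}$. By Assouad's embedding theorem [Ass83], there are $d$ and $\Gamma:\mathbb R\to\mathbb R^d$ with
$$
c|x-y|^{\alpha'}\le\|\Gamma(x)-\Gamma(y)\|\le C|x-y|^{\alpha'}.
$$
Set $\phi(8^ax)=\Gamma_a(x)$ for $x\in[1/2,3]$ and $a=1,\dots,d$. This defines $\phi$ on $d$ disjoint intervals. Interpolate affinely between them and extend by constants, so that $\phi\in\mathcal C^\alpha$.

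Take $\psi=\mathrm{ReLU}$ and evaluate (1) on the inputs $1,8,\dots,8^d$. By homogeneity, both executions contain the map $\Phi(x)=(x,\phi(8x),\dots,\phi(8^dx))$ applied to $g$, respectively $\bar g$.

Divide $[1,2]$ into barriers of length $\ell=1/\lceil\sqrt n/\eta\rceil$ and weight $c_0\ell^{2\alpha'}$, with $c_0$ small. Suppose that $[x,y]$ contains $k\ge1$ barriers. If $[x,y]\subset[1/2,3]$, then (2) follows from $(k\ell)^{2\alpha'}\ge k\ell^{2\alpha'}$. Otherwise $y-x\ge1/2$, and (2) holds because the total weight is $c_0\ell^{2\alpha'-1}\le c_0$. Hence
$$
D_1\ge c\,n^{-1/4}\ell^{\alpha'-1/2}\ge c\,n^{-\alpha'/2}.
$$
These two examples prove the lower bounds in Theorem 1.3.

### 2.2. The extremal Hölder activation

Fix $\alpha\in(0,1)$ and let $\lambda=2^{-1/\alpha}<1/2$. Consider the Cantor set in $[0,1]$ whose generation $k$ consists of $2^k$ intervals of length $\lambda^k$. It has $2^{j-1}$ gaps of generation $j\ge1$. Each has length $(1-2\lambda)\lambda^{j-1}$ and lies at distance at least $\lambda^j$ from $\{0,1\}$.

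Let $F:\mathbb R\to[0,1]$ be the associated Cantor function and put $B=\min\{F,1-F\}$. Then $B$ is $\alpha$-Hölder, is constant on each gap, and vanishes outside $(0,1)$.

Split every gap of generation $j$ into the fewest equal open intervals of length at most $\lambda^{2j+2}$. Their lengths are at least $c\lambda^{2j}$. Call them the *children* of $(0,1)$, and define the children of any interval by rescaling. The interval $(0,1)$ and all its descendants are called *teeth*. Define
$$
\chi=\sum_{I\text{ tooth}}B_I,\qquad B_I(x)=|I|^\alpha B\Big(\frac{x-\inf I}{|I|}\Big). \tag{3}
$$
Passing to a child divides $|I|^\alpha$ by at least $16$, so $0\le\chi\le1$. On each tooth $I$, the function $\chi$ is a constant plus a rescaled copy of $|I|^\alpha\chi$. In particular $\chi=B$ on the Cantor set, and
$$
B\le\chi\le B+4^{-j-1}\qquad\text{on gaps of generation }j. \tag{4}
$$
The activation in Theorem 1.1(i) is $\phi(x)=\chi(x-1)$.

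The relevant scales are related by
$$
\beta:=\frac\alpha{2-\alpha},\qquad\delta=\ell^\beta,\qquad\text{so that}\qquad\delta^2=(\delta\ell)^\alpha. \tag{5}
$$
To see why, note that jumping over a tooth of width $\delta$ costs $\delta^2$, while climbing it at resolution $\ell$ takes $(\delta/\ell)^\alpha$ steps of cost $\ell^{2\alpha}$. Relation (5) makes these costs equal.

## 3. Technical lemmas

We write $\gamma_*$ for the standard Gaussian law on $\mathbb R$, $\rho$ for its density, and $\mathrm H(\cdot\,|\,\cdot)$ for relative entropy.

### 3.1. Fluctuations of the second layer

In (1) we can write $g=\sigma_nZ$, where $Z\sim\mathcal N(0,\mathrm{Id}_n)$ is independent of $\sigma_n^2=\|h^{(1)}\|^2/n$. The entries of $\bar g$ are i.i.d. with variance $\bar\sigma^2=\mathbb E\sigma_n^2>0$. By our assumption on $\psi$, the variables $\sqrt n(\sigma_n/\bar\sigma-1)$ converge in law to $\mathcal N(0,\tau^2)$ with $\tau>0$. They are also bounded in $L^4$.

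For bounded Borel $f$, put
$$
m_f(\sigma)=\mathbb Ef(\sigma Z_1),\qquad S_f=\frac1{\sqrt n}\sum_i\big(f(g_i)-m_f(\bar\sigma)\big),
$$
and define $\bar S_f$ in the same way from $\bar g$.

*Proof of Lemma 2.1.* Rescale $\Phi$ so that $\sum w_Q=1$. Let $\pi$ give mass $w_Q$ to the midpoint of $Q$, and let $f(x)=\pi((-\infty,x))$. Then
$$
m_f'(\sigma)=\int q\,\sigma^{-2}\rho(q/\sigma)\,\pi(dq).
$$
Uniformly over probability measures $\pi$ on $J$, this is at most $C$ for all $\sigma>0$, and at least $c$ near $\bar\sigma$. The function $f^2$ has the same form as $f$, so $m_{f^2}$ is also $C$-Lipschitz. Conditioning on $\sigma_n$ gives, for large $n$,
$$
\mathbb ES_f^2-\mathbb E\bar S_f^2=n\,\mathbb E\big(m_f(\sigma_n)-m_f(\bar\sigma)\big)^2+O(n^{-1/2})\ge c,
$$
as well as $\mathbb ES_f^4+\mathbb E\bar S_f^4\le C$.

Fix any coupling. By Cauchy–Schwarz, $\|S_f-\bar S_f\|_{L^2}\ge c$. The Paley–Zygmund inequality then gives $\kappa=\kappa(\psi,J)>0$ such that
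$$
\mathbb P\Big(\sum_i|f(g_i)-f(\bar g_i)|\ge\kappa\sqrt n\Big)\ge\kappa.
$$

Let $b=\sum w_Q\mathbf 1_Q$. A barrier whose midpoint lies in $[x,y]$ is either contained in $[x,y]$ or contains one of its endpoints. So (2) gives
$$
|f(x)-f(y)|\le\|\Phi(x)-\Phi(y)\|^2+b(x)+b(y).
$$
Every centered Gaussian density is at most $1/\min J$ on $J$. Hence $\sum_i(b(g_i)+b(\bar g_i))$ has mean at most $2\eta\sqrt n/\min J$. For $\eta=\kappa^2\min J/8$, it exceeds $\kappa\sqrt n/2$ with probability at most $\kappa/2$. Thus $\sum_i\|\Phi(g_i)-\Phi(\bar g_i)\|^2\ge\kappa\sqrt n/2$ with probability at least $\kappa/2$. ∎

### 3.2. Transport on the graph of an activation

Let $\gamma$ be a non-degenerate Gaussian law on $\mathbb R^k$ and let $\Phi:\mathbb R^k\to\mathbb R^d$ be Borel. Put $\mathcal T_\Phi(\nu,\gamma)=\mathcal W_2(\Phi_\#\nu,\Phi_\#\gamma)^2$. We say that $(\Phi,\gamma)$ has *exponent* $\theta\in(0,1]$ if, for some $C$ and $r\ge0$,
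$$
\mathcal T_\Phi(\nu,\gamma)\le C\big(H^\theta M^{1-\theta}+H\big),\qquad H=\mathrm H(\nu|\gamma),\quad M=\int(1+\|x\|)^rd\nu, \tag{6}
$$
for all probability measures $\nu$ with $H,M<\infty$.

This property tensorizes. Suppose that $(\Phi_i,\gamma_i)$, $i\le n$, satisfy (6) with the same constants, and let $X\sim\mathsf Q$. Successively couple the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$ optimally with $\gamma_i$. This produces $Y\sim\bigotimes\gamma_i$. The right side of (6) is concave in $(H,M)$. So, by the chain rule, it bounds $\frac1n\sum_i\mathbb E\|\Phi_i(X_i)-\Phi_i(Y_i)\|^2$ when evaluated at
$$
H=\frac1n\mathrm H\Big(\mathsf Q\,\Big|\bigotimes_i\gamma_i\Big),\qquad M=\frac1n\sum_i\mathbb E(1+\|X_i\|)^r. \tag{7}
$$

We first record two standard estimates. The first is a weighted Pinsker inequality; compare [BV05].

**Lemma 3.1.** *If $\Phi$ is polynomially bounded, then $(\Phi,\gamma)$ has exponent $1/2$. If $\|\Phi(x)-\Phi(y)\|\le A(\|x-y\|^\alpha+\|x-y\|)$, then it has exponent $\alpha$, with $r=0$.*

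*Proof.* Let $f=d\nu/d\gamma$. Leaving the common mass in place gives
$$
\mathcal T_\Phi\le2\int\|\Phi\|^2|f-1|\,d\gamma\le2\Big(\int(\sqrt f-1)^2d\gamma\Big)^{1/2}\Big(2\int\|\Phi\|^4\,d(\nu+\gamma)\Big)^{1/2}\le C\sqrt{HM}.
$$
The second claim follows from Jensen's inequality and Talagrand's inequality $\mathcal W_2(\nu,\gamma)^2\le CH$ [Tal96]. ∎

The improvement comes from the next observation.

**Lemma 3.2 (Chains).** *Let $\phi\in\mathcal C^\alpha$, and partition a unit interval into finitely many intervals, called cells, of length at most $\ell\le1$. Any two cells are joined by a monotone sequence of distinct cells $I_0,\dots,I_m$ with*
$$
\sum_{i=1}^m\ \sup_{x\in I_{i-1},\,y\in I_i}d_\phi(x,y)^2\le C(\alpha,A)\,\ell^\beta.
$$

*Proof.* Let $\delta=\ell^\beta\ge\ell$. Choose a point $x_I$ in each cell $I$, and label the cell by $(\lfloor x_I/\delta\rfloor,\lfloor\phi(x_I)/\ell^\alpha\rfloor)$. There are at most $C\delta^{-1}(\delta/\ell)^\alpha$ labels.

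Move towards the target by alternating two moves. First jump to the last cell, not beyond the target, that has the current label. Then, unless the target has been reached, step to the adjacent cell. Trivial jumps are omitted.

A label that has been left never returns, so there are at most two moves per label. Each move changes $\phi(x_I)$ by at most $C\ell^\alpha$ and $x_I$ by at most $2\delta$, and the changes of $x_I$ add up to at most $1$. Passing from the points $x_I$ to the suprema costs a constant factor and $C\ell^{2\alpha}$ per move. By (5), the total is at most
$$
C\big(\delta+\delta^{-1}(\delta/\ell)^\alpha\ell^{2\alpha}\big)=2C\delta.\qquad∎
$$

**Lemma 3.3 (One neuron).** *The pair $(\hat\phi,\gamma_*)$ has exponent $1/(2-\alpha)$ if $\phi\in\mathcal C^\alpha$, and exponent $1$ if $\phi\in\mathcal H^1$. In both cases $r=0$, and $C$ depends only on $\alpha$ and $A$.*

*Proof for $\mathcal C^\alpha$.* By Lemma 3.1 we may assume $0<H\le H_0$ for a small constant $H_0$.

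*Flattening the density.* Let $f=d\nu/d\gamma_*$. Let $f_0$ be $f$ clipped to $[15/16,17/16]$, and let $b=|f-f_0|$. Pointwise,
$$
(f_0-1)^2+b\log(e+b)\le C(f\log f-f+1),
$$
and the right side integrates to $CH$. Put $m=\int(f-f_0)\,d\gamma_*$, so that $|m|\le CH$. Then $f_1=f_0+m$ is a probability density with
$$
|f_1-1|\le1/8,\qquad\|f_1-1\|_{L^2(\gamma_*)}\le C\sqrt H.
$$
Young's inequality $by\le b\log(b/H)+He^y$, with $y=(1+x^2)/4$, gives $\int(1+x^2)b\,d\gamma_*\le CH\log(e/H)$. Since $d_\phi(x,y)^2\le C(1+x^2+y^2)$, leaving the common mass in place yields
$$
\mathcal T_{\hat\phi}(\nu,f_1\gamma_*)\le CH\log(e/H)\le CH^{1/(2-\alpha)}.
$$

*Choosing the cells.* It remains to transport $\gamma_*$ to $f_1\gamma_*$. Let $\nu^\pm=(f_1-1)_\pm\gamma_*$, and let $\pi$ be any measure with marginals $\nu^-$ and $\nu^+$. For $k\in\mathbb Z$ put $J_k=[k,k+1)$. Let $T_k=[k,\infty)$ for $k\ge0$ and $T_k=(-\infty,k+1)$ for $k<0$. Then $\gamma_*(T_k)\le3\gamma_*(J_k)$.

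A segment that meets $J_k$ has an endpoint in $T_k$. So the pairs $(x,y)$ whose segment meets $J_k$ have $\pi$-mass at most
$$
\int_{T_k}|f_1-1|\,d\gamma_*\le t_k:=\min\Big\{\tfrac38\gamma_*(J_k),\ C\sqrt{H\gamma_*(J_k)}\Big\}.
$$
Divide $J_k$ into $\lfloor\gamma_*(J_k)/(2t_k)\rfloor\ge1$ cells of equal $\gamma_*$-mass. Each has mass in $[2t_k,4t_k]$ and length at most $\ell_k=\min\{1,4t_k/\inf_{J_k}\rho\}$.

*Relaying the mass.* Given $(x,y)$, concatenate the chains of Lemma 3.2 across the intervals $J_k$ met by the segment. This gives distinct cells leading from the cell of $x$ to the cell of $y$. Sample a point from $\gamma_*(\cdot\,|I)$ in each such cell $I$, and form the path from $x$ to $y$ through these points. Steps within a cell or between adjacent cells are controlled by $\ell_k^{2\alpha}\le\ell_k^\beta$. Hence the sum of $d_\phi^2$ along the path is at most $C\sum\ell_k^\beta$, summed over the $J_k$ that are met.

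Add up the laws of all steps of the path and integrate against $\pi$. The resulting measure on pairs has marginals $\nu^-+\omega$ and $\omega+\nu^+$, where $\omega$ is the occupation measure of the intermediate points. A cell of $J_k$ is visited by mass at most $t_k$, so $\omega\le\gamma_*/2$. Also $\nu^-\le\gamma_*/8$. We can therefore leave the nonnegative measure $\gamma_*-\nu^--\omega$ in place and obtain a coupling of $\gamma_*$ with $f_1\gamma_*$. Its cost is at most
$$
C\sum_kt_k\ell_k^\beta\le CH^{\frac{1+\beta}2}\sum_k\gamma_*(J_k)^{\frac{1+\beta}2}\big(\inf_{J_k}\rho\big)^{-\beta}.
$$
The last summand is $\exp(-(1-\beta)k^2/4+O(1+|k|))$, so the series converges. Finally, $(1+\beta)/2=1/(2-\alpha)$.

*Proof for $\mathcal H^1$.* We use Gozlan's theorem with Muckenhoupt's criterion [Goz12, Theorem 1.7 and (1.9)]. Let $\mu$ have density $p$ and median $0$, and let $U$ be the increasing map from $e^{-|x|}dx/2$ to $\mu$. Suppose that
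$$
\sup_{t\ge0}\mu[t,\infty)\int_0^t\frac1p\le K,\qquad\sup_{t\le0}\mu(-\infty,t]\int_t^0\frac1p\le K,\qquad|U(x)-U(y)|\le K\sqrt{1+|x-y|}.
$$
Then $\mathcal W_2(\cdot,\mu)^2\le C(K)\,\mathrm H(\cdot|\mu)$. The conditions are also necessary, so $\gamma_*$ satisfies them.

Let $\zeta(x)=\int_0^x(1+|\phi'|)$ and $\mu=\zeta_\#\gamma_*$. The third condition holds because $|\zeta(x)-\zeta(y)|\le C(1+|x-y|)$. At $t=\zeta(x)$, the expression in the first condition is
$$
\gamma_*[x,\infty)\int_0^x\frac{\zeta'^2}\rho\le C\sum_{0\le i\le x}\frac{\rho(x)}{\rho(x-i)}\le C\sum_{i\ge0}e^{-i^2/2}.
$$
The second condition is symmetric. Since $d_\phi(x,y)\le|\zeta(x)-\zeta(y)|$, the claim follows. ∎

Weight sharing correlates the pre-activations of a neuron. This does not change the exponent.

**Lemma 3.4 (Correlated coordinates).** *Let $\gamma=\mathcal N(0,\Sigma)$ be non-degenerate on $\mathbb R^k$, and let $\Phi(x)=(\hat\phi_j(x_j))_{j\le k}$. Then $(\Phi,\gamma)$ has exponent $\theta=1/(2-\alpha)$ if all $\phi_j\in\mathcal C^\alpha$, and $\theta=1$ if all $\phi_j\in\mathcal H^1$.*

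*Proof.* Let $\sigma^2=\lambda_{\min}(\Sigma)/2$. Realize $\gamma$ as the law of $X=Y+\sigma Z$, with $Y\sim\gamma^Y=\mathcal N(0,\Sigma-\sigma^2\mathrm{Id})$ and $Z$ an independent standard Gaussian vector. The conditional law $\gamma_y=\mathcal N(y,\sigma^2\mathrm{Id})$ is a product. Both regularity classes are translation invariant. So, by Lemma 3.3 and tensorization, $(\Phi,\gamma_y)$ satisfies (6) with $r=0$, uniformly in $y$.

Now give $X$ the law $\nu$, keeping the conditional law of $Y$ given $X$. Let $\nu^Y$ be the new law of $Y$, and $\nu_y$ the new law of $X$ given $Y=y$. Then
$$
H=\mathrm H(\nu^Y|\gamma^Y)+\int\mathrm H(\nu_y|\gamma_y)\,\nu^Y(dy).
$$
By Jensen's inequality, $\nu'=\int\gamma_y\,\nu^Y(dy)$ satisfies $\mathcal T_\Phi(\nu,\nu')\le C(H^\theta+H)$.

In an eigenbasis of $\Sigma$, the coordinate pairs of the Gaussian vector $(X,Y)$ are independent, with squared correlations at most $\kappa=1-\sigma^2/\lambda_{\max}(\Sigma)<1$. After standardization, the kernel $X\mapsto Y$ is therefore an Ornstein–Uhlenbeck kernel of correlation $\sqrt\kappa$, followed by a kernel that preserves the standard Gaussian law. The first kernel contracts relative entropy by the factor $\kappa$, by the Gaussian logarithmic Sobolev inequality [Gro75]. Data processing gives
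$$
\mathrm H(\nu'|\gamma)\le\mathrm H(\nu^Y|\gamma^Y)\le\kappa H.
$$
Iterate the map $\nu\mapsto\nu'$. By Lemma 3.1, the iterates converge to $\gamma$ in the metric $\mathcal T_\Phi^{1/2}$. The triangle inequality gives
$$
\mathcal T_\Phi(\nu,\gamma)^{1/2}\le C\sum_{t\ge0}\kappa^{t\theta/2}(H^\theta+H)^{1/2}.\qquad∎
$$

### 3.3. Conditional laws

Write the MatMul lines as $\mathsf g^j=\mathsf W_j\mathsf v^j$, with $\mathsf W_j$ of size $n_j\times m_j$. Let $z^j\sim\mathcal N(0,\mathrm{Id}_{n_j})$ be independent.

**Finite-width execution.** Let $e^j$ be the unit vector along the component of $v^j$ orthogonal to the earlier parents of $\mathsf W_j$, with $e^j=0$ if that component vanishes. Given the past, $W_j$ acts as a fresh Gaussian matrix on the orthogonal complement of those parents. This is the finite-width structure lemma of [AMT26], which uses no regularity. The finite-width execution can thus be realized as
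$$
g^j=m_j^{-1/2}\sum_{l\le j:\ \mathsf W_l=\mathsf W_j}\langle v^j,e^l\rangle\,z^l. \tag{8}
$$

**Infinite-width execution.** Call line $j$ *free* if $\bar v^j$ is not in the $L^2$-span of the earlier parents of $\mathsf W_j$. Let $I_j$ be the set of earlier free lines with the same matrix. Then
$$
\bar g^j=\sum_{l\in I_j}\bar a_{j,l}\,\bar g^l+\bar\sigma_jz^j. \tag{9}
$$
If $j$ is not free, then $\bar\sigma_j=0$ and $\bar v^j=\sum\bar a_{j,l}\bar v^l$.

If $j$ is free, the Gram matrix $\bar K_j=(m_j^{-1}\mathbb E\langle\bar v^l,\bar v^{l'}\rangle)_{l,l'\in I_j\cup\{j\}}$ is positive definite and does not depend on the widths. In that case $(\bar a_j,\bar\sigma_j)=\vartheta(\bar K_j)$, where
$$
\vartheta(K)=\Big(K_{I_jI_j}^{-1}K_{I_jj},\ \big(K_{jj}-K_{jI_j}K_{I_jI_j}^{-1}K_{I_jj}\big)^{1/2}\Big).
$$

**Truncated execution.** For each free $j$, fix a closed ball of positive definite matrices around $\bar K_j$. The truncated execution follows (9) with coefficients $(a_j,\sigma_j)$ chosen as follows. If $j$ is free and the empirical Gram matrix $K_j$ of this execution lies in the ball, then $(a_j,\sigma_j)=\vartheta(K_j)$. In all other cases $(a_j,\sigma_j)=(\bar a_j,\bar\sigma_j)$. On free lines the coefficients are bounded, $\sigma_j\ge c$, and
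$$
\Delta_j:=\|a_j-\bar a_j\|+|\sigma_j-\bar\sigma_j|\le C\|K_j-\bar K_j\|.
$$

For a non-input shape $s$ of size $n_s$, let the *row* $X_{s,i}$ collect the $i$-th coordinates of its free G-vars. In the truncated and infinite-width executions, the $i$-th coordinates of all H-vars of shape $s$ form a vector $\Phi_s(X_{s,i})$, with the same polynomially bounded map $\Phi_s$. At infinite width the rows are independent, and $X_{s,i}$ has a fixed non-degenerate Gaussian law $\gamma_s$.

**Lemma 3.5.** *The following hold for every $q\ge1$.*

*(a) In all three executions, each coordinate of each H-var has $L^q$ norm at most $C$.*

*(b) In the truncated execution, $\|K_j-\bar K_j\|_{L^q}\le CN^{-1/2}$ for free $j$. Moreover, for polynomially bounded Borel $f$,*
$$
\Big\|\frac1{n_s}\sum_if(X_{s,i})-\int f\,d\gamma_s\Big\|_{L^q}\le C_f\big(N^{-1/2}+n_s^{-1/2}\big). \tag{10}
$$

*(c) The truncated and finite-width executions agree outside an event of probability at most $CN^{-q}$.*

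*Proof.* (a) For the executions defined by (9), the coefficients are bounded. In (8) we have $|g_i^j|\le m_j^{-1/2}\|v^j\|\sum_l|z_i^l|$, and the claim follows by induction and Hölder's inequality.

(b) We induct on the free lines $j$, proving (10) for all $q$ and all $f$ that involve only lines up to $j$. If $\mathsf v^j$ has an input shape, then $K_j=\bar K_j$. Otherwise the entries of $K_j$ are averages as in (10) over a hidden shape, and they involve only earlier lines. This proves the bound on $K_j$.

Let $s$ be the shape of $\mathsf g^j$. Write $f=f(x,y)$, where $y$ is the coordinate of line $j$ and $x$ collects the earlier ones. Define
$$
\tilde f(x;a,\sigma)=\int f(x,y)\,\sigma^{-1}\rho\Big(\frac{y-a\cdot x_{I_j}}\sigma\Big)dy.
$$
Given the past, the variables $f(x_i,g_i^j)$ are independent with means $\tilde f(x_i;a_j,\sigma_j)$. By the conditional Rosenthal inequality and (a), replacing them by these means changes their average by $O(n_s^{-1/2})$ in $L^q$. Differentiating the Gaussian density gives, for some $r$,
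$$
|\tilde f(x;a_j,\sigma_j)-\tilde f(x;\bar a_j,\bar\sigma_j)|\le C(1+\|x\|)^r\Delta_j.
$$
So passing to the barred coefficients costs $O(N^{-1/2})$ in $L^q$. The induction hypothesis applied to $\tilde f(\cdot\,;\bar a_j,\bar\sigma_j)$ gives (10).

(c) Let $E$ be the event that every $K_j$ lies in its ball. By (b), $\mathbb P(E^c)\le CN^{-q}$.

For a line $j$ that is not free, consider $v^j-\sum\bar a_{j,l}v^l$. It is zero if the parent has an input shape. Otherwise its coordinates are given by a function of the rows that vanishes Lebesgue-almost everywhere. The truncated rows have densities, so this vector vanishes almost surely in the truncated execution as well.

Suppose now that $E$ holds and that the executions agree before line $j$. The earlier parents of $\mathsf W_j$ then span the same space as $(v^l)_{l\in I_j}$, and
$$
v^j=\sum_{l\in I_j}a_{j,l}v^l+\sigma_j\sqrt{m_j}\,e^j.
$$
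Inserting this in (8) shows that they agree at line $j$. ∎

## 4. Proof of main results

### 4.1. The upper bounds

**Proposition 4.1.** *If $(\Phi_s,\gamma_s)$ has exponent $\theta$ for every non-input shape $s$, then $D_p\le CN^{-\theta/2}$ for the values of $p$ specified in Section 1.2.*

*Proof.* By Lemma 3.5(a) and (c), we may replace the finite-width execution by the truncated one. Let $\mathsf P$ be the law of its rows, and let $\bar{\mathsf P}=\bigotimes_s\gamma_s^{\otimes n_s}$. Wasserstein distances in this proof refer to the metric
$$
\mathsf d(X,Y)^2=\sum_s\frac1{n_s}\sum_i\|\Phi_s(X_{s,i})-\Phi_s(Y_{s,i})\|^2,
$$
which is the one defining $D_p$.

*Likelihood ratios.* We have $\log(d\mathsf P/d\bar{\mathsf P})=\sum_{j\text{ free}}L_j$, where, under $\mathsf P$,
$$
L_j=\sum_{i\le n_j}\Big(\log\frac{\bar\sigma_j}{\sigma_j}-\frac{(z_i^j)^2}2+\frac{(b_i+\sigma_jz_i^j)^2}{2\bar\sigma_j^2}\Big),\qquad b_i=\sum_{l\in I_j}(a_{j,l}-\bar a_{j,l})g_i^l.
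$$
Given the past, the summands are independent. Their conditional means lie in $[0,C(\Delta_j^2+b_i^2)]$, and their centered parts have conditional $L^q$ norm at most $C(\Delta_j+|b_i|)$. Lemma 3.5 and Rosenthal's inequality give
$$
\mathbb E_{\mathsf P}L_j\le C\frac{n_j}N,\qquad\|L_j\|_{L^q(\mathsf P)}\le C\Big(\frac{n_j}N+\sqrt{\frac{n_j}N}\Big). \tag{11}
$$

Order the shapes by increasing size, and let the subscript $\le s$ denote the marginal on shapes up to $s$. Let $\mathsf P^{(s)}$ be the law obtained by using the barred coefficients on those shapes and the truncated rule on the others. Then $\mathsf P^{(s)}_{\le s}=\bar{\mathsf P}_{\le s}$. For a probability measure $\mathsf Q\le\Lambda\mathsf P$, data processing yields
$$
\mathrm H(\mathsf Q_{\le s}|\bar{\mathsf P}_{\le s})\le\mathrm H(\mathsf Q|\mathsf P^{(s)})\le\log\Lambda+\sum_{j\text{ of shape}\le s}\mathbb E_{\mathsf Q}L_j. \tag{12}
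$$
By the chain rule, this also bounds the mean conditional relative entropy of shape $s$ given the earlier shapes.

*The case $p\le2$.* For $\mathsf Q=\mathsf P$, the bound (12) is at most $Cn_s/N$. Couple the shapes one after another, using tensorization within each. After averaging over the earlier shapes, (7) has $H\le C/N$ and $M\le C$. Hence $\mathcal W_2(\mathsf P,\bar{\mathsf P})^2\le CN^{-\theta}$.

*The case $p>2$.* First delete the lines of output shape. No other line depends on them, and now all $n_s\ge N$. If $\mathsf Q\le\Lambda\mathsf P$, Hölder's inequality gives $\mathbb E_{\mathsf Q}|V|\le\Lambda^{1/p}\|V\|_{L^p(\mathsf P)}$ for every $V$. By (11) and (12), the previous argument applies with $H\le C\Lambda^{1/p}/N$ and $M\le C\Lambda^{1/p}$. The same bounds hold for any $\bar{\mathsf Q}\le\Lambda\bar{\mathsf P}$, whose relative entropy is at most $\log\Lambda$. By the triangle inequality,
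$$
\mathcal W_2(\mathsf Q,\bar{\mathsf Q})\le\varepsilon(\Lambda):=C\Lambda^{1/(2p)}N^{-\theta/2}.
$$

Start from $\mathsf Q_0=\mathsf P$ and $\bar{\mathsf Q}_0=\bar{\mathsf P}$. Suppose that $\mathsf Q_t\le2^t\mathsf P$ and $\bar{\mathsf Q}_t\le2^t\bar{\mathsf P}$. By Markov's inequality, their optimal coupling has a submeasure $\pi_t$ of mass $1/2$ on which $\mathsf d\le2\varepsilon(2^t)$. Subtract its marginals and double the remainders to define $\mathsf Q_{t+1}$ and $\bar{\mathsf Q}_{t+1}$. Then $\sum_t2^{-t}\pi_t$ couples $\mathsf P$ with $\bar{\mathsf P}$, and
$$
\mathcal W_p(\mathsf P,\bar{\mathsf P})^p\le\sum_t2^{-t}\big(2\varepsilon(2^t)\big)^p\le CN^{-p\theta/2}.
$$

Finally, restore the output lines, using the same fresh noises $z^j$ in both executions. By (9) and Lemma 3.5, each coordinate of their G-vars differs by $O(N^{-1/2})$ in $L^p$. Lipschitz lines preserve this bound. ∎

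*Proof of Theorem 1.3.* By Lemma 3.1, each $(\Phi_s,\gamma_s)$ has exponent $1/2$. If the activations are in $\mathcal C^\alpha$, then $\Phi_s(x)$ is a Lipschitz function of $x$ and of finitely many terms $\phi_j(u_j(x))$, with $u_j$ linear. So it also has exponent $\alpha$. Proposition 4.1 gives the upper bounds, and Section 2.1 gives the lower bounds. ∎

*Proof of Theorems 1.1(ii) and 1.2(ii).* Non-degeneracy says that the linear forms $u_j$ are linearly independent. Complete them to a system of coordinates, and set $\phi_j=0$ for the added coordinates. Then $\Phi_s$ is a Lipschitz function of the map in Lemma 3.4. Proposition 4.1 applies with $\theta=1/(2-\alpha)$, respectively $\theta=1$. ∎

### 4.2. Proof of Theorem 1.1(i)

We use the notation of Section 2.2.

*Hölder continuity.* Fix $x\neq y$. Among the teeth containing both points, only the smallest can have $B_I(x)\ne B_I(y)$. It contributes at most $C|x-y|^\alpha$ to the increment of (3).

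The teeth containing $x$ but not $y$ form a chain $I_1\supset I_2\supset\cdots$. The first again contributes at most $C|x-y|^\alpha$. The tooth $I_2$ lies at distance at least $|I_2|$ from the complement of $I_1$, so $|I_2|\le|x-y|$. The rest of the chain therefore contributes at most $|I_2|^\alpha\le|x-y|^\alpha$. The same holds with $x$ and $y$ exchanged, so $\chi$ is $\alpha$-Hölder.

*Teeth at every scale.* We claim that there is $K$ such that, for each $\delta\in(0,1)$, there are at least $1/(2\delta)$ disjoint teeth with lengths in $[\delta/K,\delta]$.

A uniform point of $(0,1)$ almost surely lies in an infinite chain of teeth $(0,1)=I_0\supset I_1\supset\cdots$. By self-similarity, $-\log|I_k|$ is a random walk with i.i.d. steps $\xi\ge1$. The gaps of generation $j$ have total length $(1-2\lambda)(2\lambda)^{j-1}$ and give a step of at most $Cj$. Hence $\mathbb E\xi<\infty$.

The walk visits each half-open unit interval at most once. So the probability that it overshoots the level $\log(1/\delta)$ by more than $\log K$ is at most $\sum_{i\ge0}\mathbb P(\xi>i+\log K)$. This is less than $1/2$ for large $K$. Thus, among the maximal teeth of length at most $\delta$, those of length at least $\delta/K$ cover at least half of $(0,1)$. This proves the claim.

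*A monotone lower bound for the increments.* Let $U$ be the union of the intervals $[F(G),F(G)+4^{-j-1}]$ over all $j$ and all gaps $G$ of generation $j$. Its Lebesgue measure is at most $\sum_j2^{j-1}4^{-j-1}=1/8$. Define
$$
F_0(x)=\mathrm{Leb}\Big(\big([\tfrac14,\tfrac12]\cap[0,F(x)]\big)\setminus U\Big).
$$
This function is nondecreasing, and its increments are bounded by those of $F$. It increases only on $[\lambda-\lambda^2,\lambda]$, by at least $1/8$ in total.

On $[0,1/2]$ we have $B=F$. So (4) gives $(F(x),\chi(x)]\subset U$ and $F(y)\le\chi(y)$ there. Consequently $(F(x),F(y)]\setminus U\subset(\chi(x),\chi(y)]$, and
$$
F_0(y)-F_0(x)\le|\chi(y)-\chi(x)|\qquad\text{for }0\le x<y\le\tfrac12. \tag{13}
$$

*The barriers.* Let $\ell=\eta n^{-1/2}<1$ and $\delta=\ell^\beta$, and select disjoint teeth as above. Let $k\ge2$ be minimal with $\lambda^k\le\ell/\delta$, so that $2^{-k}\asymp(\ell/\delta)^\alpha$. For each Cantor interval $Q\subset[\lambda-\lambda^2,\lambda]$ of generation $k$, let $r_Q$ be the increment of $F_0$ on $Q$. Since $r_Q\le2^{-k}$ and $\sum r_Q\ge1/8$,
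$$
2^{-k}/64\le\sum_Qr_Q^2\le2^{-k}.
$$
In each selected tooth $I$, take the rescaled copies of these intervals as barriers, with weights $c_0|I|^{2\alpha}r_Q^2$, where $c_0\le1$ is a small constant. Their lengths are at most $\ell$. By (5), the total weight in one tooth is of order
$$
c_0\,\delta^{2\alpha}(\ell/\delta)^\alpha=c_0\,\delta^2.
$$

We check (2) for $\hat\chi$. Let $[x,y]$ contain a barrier of a selected tooth $I$. If $[x,y]$ lies in the left half of $I$, then self-similarity and (13) give
$$
|\chi(x)-\chi(y)|^2\ge|I|^{2\alpha}\Big(\sum_{Q\subset[x,y]}r_Q\Big)^2\ge\sum_{Q\subset[x,y]}w_Q.
$$
Otherwise $y-x\ge\min\{\lambda-\lambda^2,\frac12-\lambda\}\,|I|\ge c\delta$. Then $[x,y]$ meets at most $C(y-x)/\delta$ selected teeth. The weight it contains is at most $Cc_0\delta(y-x)$, which is at most $(y-x)^2$ for small $c_0$.

The total weight of all barriers is at least $c\delta$. Translate by $1$ and apply Lemma 2.1 with $J=[1,2]$:
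$$
D_1\ge c\,n^{-1/4}\delta^{1/2}\ge c\,n^{-(1+\beta)/4}=c\,n^{-1/(4-2\alpha)}.\qquad∎
$$

### 4.3. Proof of Theorem 1.2(i)

Along a subsequence there are couplings for which $R_n=\big(\sum_id_\phi(g_i,\bar g_i)^2\big)^{1/2}$ satisfies $\mathbb ER_n\le K$. Let $\bar\rho$ be the density of $\mathcal N(0,\bar\sigma^2)$, let $\|\cdot\|_2$ be the norm of $L^2(\bar\rho)$, and put $v(x)=x^2/\bar\sigma^2-1$. For $\Psi\in C_c^\infty(\mathbb R^2)$, set
$$
f=\Psi\circ\hat\phi,\qquad f_\nabla=(\nabla\Psi)\circ\hat\phi,\qquad L(\Psi)=\bar\sigma\,m_f'(\bar\sigma)=\int fv\bar\rho.
$$

*A bound on $L$.* Let $V\le\|f\|_2^2$ be the variance of $f$ under $\bar\rho$. The central limit theorem, applied conditionally on $\sigma_n$, gives
$$
\bar S_f\Rightarrow\mathcal N(0,V),\qquad S_f\Rightarrow\mathcal N\big(0,V+\tau^2L(\Psi)^2\big).
$$
Taylor's formula gives
$$
|S_f-\bar S_f|\le\Big(\frac1n\sum_i\|f_\nabla(\bar g_i)\|^2\Big)^{1/2}R_n+C_\Psi n^{-1/2}R_n^2.
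$$
Any subsequential limit in law $(S,\bar S,R)$ of $(S_f,\bar S_f,R_n)$ therefore satisfies $|S-\bar S|\le\|f_\nabla\|_2R$ and $\mathbb ER\le K$. Comparing $\mathbb E|S|$ with $\mathbb E|\bar S|$, we obtain
$$
\sqrt{V+\tau^2L(\Psi)^2}\le\sqrt V+\sqrt{\pi/2}\,K\|f_\nabla\|_2.
$$
After squaring, this shows that for each $\varepsilon>0$ there is $C_\varepsilon$, independent of $\Psi$, with
$$
L(\Psi)^2\le\varepsilon^2\|f\|_2^2+C_\varepsilon\|f_\nabla\|_2^2.
$$
By the Hahn–Banach and Riesz theorems, there are $w_0,w_1,w_2\in L^2(\bar\rho)$ with $\|w_0\|_2\le\varepsilon$ and
$$
\int fv\bar\rho=\int\big(w_0f+(w_1,w_2)\cdot f_\nabla\big)\bar\rho\qquad\text{for all }\Psi. \tag{14}
$$

*Recovering the derivative.* Let $a\in C_c^\infty(\mathbb R)$. Since $\phi$ is locally bounded, we may take $\Psi$ equal to $a(x)$, or to $a(x)y$, near the graph of $\phi$. With $u=w_1\bar\rho$, these two choices in (14) give
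$$
u'=(w_0-v)\bar\rho,\qquad(\phi u)'=\big((w_0-v)\phi+w_2\big)\bar\rho
$$
in the sense of distributions. Thus $u$ and $\phi u$ belong to $H^1_{\rm loc}(\mathbb R)$.

Since $(x\bar\rho)'=-v\bar\rho$, the integrable function $u-x\bar\rho$ has derivative $w_0\bar\rho$, whose $L^1$ norm is at most $\varepsilon$. So $|u-x\bar\rho|\le\varepsilon$ everywhere. Given a compact interval $J\not\ni0$, choose $\varepsilon<\min_J|x|\bar\rho(x)$. Then $u$ is bounded away from zero on $J$, and $\phi=(\phi u)/u$ belongs to $H^1(J)$. ∎

## References

- [AMT26] A. Agazzi, E. Mosig García, D. Trevisan. *Quantitative Gaussian-process limits of tensor programs.* arXiv:2607.06290.
- [Ass83] P. Assouad. *Plongements lipschitziens dans $\mathbb R^n$.* Bull. Soc. Math. France 111 (1983).
- [BT24] A. Basteri, D. Trevisan. *Quantitative Gaussian approximation of randomly initialized deep neural networks.* Mach. Learn. 113 (2024).
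- [BV05] F. Bolley, C. Villani. *Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities.* Ann. Fac. Sci. Toulouse 14 (2005).
- [CP25] L. Celli, G. Peccati. *Entropic bounds for conditionally Gaussian vectors and applications to neural networks.* arXiv:2504.08335.
- [DS91] P. Diaconis, D. Stroock. *Geometric bounds for eigenvalues of Markov chains.* Ann. Appl. Probab. 1 (1991).
- [Fav+25] S. Favaro, B. Hanin, D. Marinucci, I. Nourdin, G. Peccati. *Quantitative CLTs in deep neural networks.* Probab. Theory Related Fields (2025).
- [GJ23] I. Gasteratos, A. Jacquier. *Transportation-cost inequalities for non-linear Gaussian functionals.* arXiv:2310.05750.
- [Goz12] N. Gozlan. *Transport-entropy inequalities on the line.* Electron. J. Probab. 17 (2012). Numbering as in arXiv:1203.0326.
- [Gro75] L. Gross. *Logarithmic Sobolev inequalities.* Amer. J. Math. 97 (1975).
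- [Mar96] K. Marton. *Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration.* Ann. Probab. 24 (1996).
- [Mar04] K. Marton. *Measure concentration for Euclidean distance in the case of dependent random variables.* Ann. Probab. 32 (2004).
- [Mat+18] A. G. de G. Matthews et al. *Gaussian process behaviour in wide deep neural networks.* ICLR 2018.
- [Mos26] E. Mosig García. *Quantitative limits of tensor programs for backward passes and gradient descent.* arXiv:2612.37191.
- [Nea96] R. M. Neal. *Bayesian Learning for Neural Networks.* Springer, 1996.
- [Ree25] G. Reeves. *Dimension-free bounds for generalized first-order methods via Gaussian coupling.* arXiv:2508.10782.
- [Tal96] M. Talagrand. *Transportation cost for Gaussian and other product measures.* Geom. Funct. Anal. 6 (1996).
- [Tre23] D. Trevisan. *Wide deep neural networks with Gaussian weights are very close to Gaussian processes.* arXiv:2312.11737.
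- [Yan19] G. Yang. *Tensor Programs I: Wide feedforward or recurrent neural networks of any architecture are Gaussian processes.* arXiv:1910.12478.
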